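# On the Quadratic Map in Input Design for Regularized LTI System Identification: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input design for a regularized finite impulse response model of order $n$ can be made convex when the input has fixed power and period $N\ge n$. This rests on a theorem of Mu and Chen: the map from the input to its circular autocorrelations is the composition of a real orthogonal transformation, entrywise squaring and a linear map, and its image is a polytope. In this paper, we derive the whole theorem, including its explicit matrices, rank formula and convex hull description, from one trigonometric identity. At lag zero the identity says that the transformation is orthogonal, and at a general lag it is the factorization. The proof uses no eigenvectors, complex numbers or quoted orthogonality relations, and it treats even and odd $N$ together.

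*Key words:* Input design, kernel-based regularization, periodic input, circular autocorrelation, convex polytope.

## 1 Introduction

The kernel-based regularization method (KRM) estimates an impulse response by penalized least squares, with prior knowledge encoded in a kernel matrix; see Pillonetto & De Nicolao (2010) and Chen et al. (2012). Its accuracy depends on the input. Fujimoto & Sugie (2016) proposed to choose the input by maximizing mutual information, which is a nonconvex problem. For periodic inputs of fixed power, Mu & Chen (2017) obtained global optima in two steps: optimize over the autocorrelations of the input, and then recover the input from them. Both steps rely on their main result, which describes the quadratic map from inputs to autocorrelations. It is stated in existence form as their Theorem 1 and in explicit form as their Theorem 2.

There are several routes to this result. The original proof combines a theorem on simultaneous diagonalization with the complex spectral decomposition of circulant matrices, and then forms and normalizes real eigenvectors. The resulting real diagonalization is classical; see, e.g., Brockwell & Davis (1991, Section 4.5). A second route uses the discrete Fourier transform (DFT) and the Wiener–Khinchin relation. It is developed in Mu et al. (2022), who trace it to Jansson (2004) and Hjalmarsson & Ninness (2006). It gives a complex factorization, and a further unitary change of coordinates gives the real one. Finally, the Hartley transform of Bracewell (1983) diagonalizes all real symmetric circulant matrices (Bini & Favati, 1993). This yields the factorization of Theorem 1, but with an orthogonal matrix different from that of Theorem 2.

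In this paper, we prove both theorems, for all $N\ge n\ge1$, by multiplying two entries of the same column of the proposed transformation. The product has a part that is even in the frequency and a part that is odd. The odd part cancels on summation, and the even part gives orthogonality and the factorization at once. The idea of this cancellation comes from the Hartley transform. Our observation is that, with a sign attached to each column, it applies directly to the matrix of Mu and Chen, so that no diagonalization or change of basis is needed. The theorems are theirs and the trigonometry is classical; the contribution is the shorter derivation.

Section 2 recalls the design problem. Section 3 states the results and compares the proof with the earlier ones, and Section 4 concludes. The proofs are collected in Appendix A and use none of the cited results.

## 2 Problem Formulation for Input Design

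### 2.1 Regularized FIR Model Estimation

Consider the finite impulse response (FIR) model

$$y_t=\sum_{i=1}^n g_iu_{t-i}+v_t,\qquad t=1,\dots,N,$$

where $N\ge n\ge 1$ and $v_t$ is zero mean white noise of variance $\sigma^2>0$. Let $\Phi$ be the $N\times n$ matrix with entries $u_{t-i}$. For a positive definite kernel matrix $P$, the Bayesian mean square error matrix of the regularized estimate is $\sigma^2Q^{-1}$, where

$$Q=\Phi^T\Phi+\sigma^2P^{-1}.$$

As in Mu & Chen (2017), the input is periodic, so its subscripts are read modulo $N$. One period $u=[u_0,\dots,u_{N-1}]^T$ is chosen from

$$\mathscr U=\{u\in\mathbb R^N\mid u^Tu=\mathscr E\},\qquad \mathscr E>0,$$

to minimize the log-determinant, the trace or the largest eigenvalue of $\sigma^2Q^{-1}$.

### 2.2 The Quadratic Map

Define $f(u)=[f_0(u),\dots,f_{n-1}(u)]^T$ and its image by

$$f_j(u)=\sum_{t=0}^{N-1}u_tu_{t-j},\qquad \mathscr F=f(\mathscr U).\tag{1}$$

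The $(i,l)$-element of $\Phi^T\Phi$ is $f_{|i-l|}(u)$. Hence $Q$ is affine in $r=f(u)$, and each of the three criteria is a convex function $J(r)$. It remains to describe $\mathscr F$ and to find the inputs belonging to a given $r\in\mathscr F$.

## 3 Main Results

From now on, rows and columns are numbered from zero.

### 3.1 Properties of the Quadratic Map

**Theorem 1** (Mu & Chen, 2017). *Let $N\ge n\ge1$ and $\mathscr E>0$. There are a matrix $S\in\mathbb R^{n\times N}$ and an orthogonal matrix $W\in\mathbb R^{N\times N}$ for which the map (1) satisfies*

$$f(u)=h_1(h_2(h_3(u))),\tag{2}$$

*where*

$$h_1(x)=Sx,\qquad h_2(z)=[z_0^2,\dots,z_{N-1}^2]^T,\qquad h_3(u)=W^Tu.$$

*The successive images of $\mathscr U$ are*

$$
\begin{aligned}
\mathscr Z&=h_3(\mathscr U)=\{z\mid z^Tz=\mathscr E\},\\
\mathscr X&=h_2(\mathscr Z)=\Big\{x\ \Big|\ \sum_{k=0}^{N-1}x_k=\mathscr E,\ x_k\ge0\text{ for all }k\Big\},\\
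\mathscr F&=h_1(\mathscr X)=\{Sx\mid x\in\mathscr X\},
\end{aligned}
$$

*and $\mathscr X$ and $\mathscr F$ are convex polytopes.*

The next theorem makes the matrices and the polytope explicit. Put $\varpi=2\pi/N$, $m=\lfloor N/2\rfloor$, and

$$\xi_k=\big[\cos(tk\varpi)\big]_{t=0}^{N-1},\qquad \zeta_k=\big[\sin(tk\varpi)\big]_{t=0}^{N-1}.$$

The first $n$ entries of the column vector $\xi_k$ form the vector $\xi_k(1{:}n)$.

**Theorem 2** (Mu & Chen, 2017). *In Theorem 1 one can take $S=[\xi_0,\dots,\xi_{n-1}]^T$ and $W=[w_0,\dots,w_{N-1}]$, where*

$$
w_k=\frac1{\sqrt N}\begin{cases}
\sqrt2\,\xi_k,&0<k<N/2,\\
\xi_k,&k=0\text{ or }k=N/2,\\
\sqrt2\,\zeta_{N-k},&N/2<k<N.
\end{cases}\tag{3}
$$

*Column $k$ of $S$ is $\xi_k(1{:}n)=\xi_{N-k}(1{:}n)$. Moreover,*

$$\operatorname{rank}(S)=\min(m+1,n),\tag{4}$$

$$\mathscr F=\mathbf{conv}\{\mathscr E\xi_0(1{:}n),\dots,\mathscr E\xi_m(1{:}n)\}.\tag{5}$$

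**Remark 1.** This covers both cases of the original statement, with the same order, signs and scaling of the columns. For even $N$ we have $m+1=N/2+1$. For odd $N$ we have $m+1=(N+1)/2$, and the index $k=N/2$ does not occur.

**Remark 2.** The Hartley matrix $H_{tk}=(\cos(tk\varpi)+\sin(tk\varpi))/\sqrt N$ satisfies

$$NH_{sk}H_{tk}=\cos((s-t)k\varpi)+\sin((s+t)k\varpi),$$

and the last term changes sign under $k\mapsto N-k$. This is the model for identity (A.1) below. The matrix (3) has the same first term, and its second term, although different, changes sign in the same way.

**Remark 3.** The proof evaluates only one sum, $\sum_k\cos(lk\varpi)$. It saves the following steps.

1) An argument by eigenvectors must show that the columns of $W$ are common eigenvectors of the quadratic forms $f_j$. It must also check the cosine–cosine, sine–sine and cosine–sine inner products and compute the norms. Here no eigenvector is needed, and orthogonality is the case $j=0$ of the identity that gives (2).

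2) The DFT route needs the same sum, in complex form, to establish unitarity and the Wiener–Khinchin relation. Together with conjugate symmetry, this describes $\mathscr F$. However, the transform is complex, and its squared moduli fill only the part of $\mathscr X$ where $x_k=x_{N-k}$. The passage to $W$ uses an additional unitary matrix, given separately for even and odd $N$ in Mu et al. (2022, Proposition 2). Here the sum gives the real statement directly.

3) Starting from the Hartley matrix, Theorem 2 still requires a change of basis in each pair of columns $k,N-k$. Identity (A.1) makes this unnecessary.

### 3.2 Derivation of the Optimal Input

The two-step procedure of Mu & Chen (2017) follows from the factorization.

**Corollary 1.** *Let $S$ and $W$ be as in Theorem 2, and let $r\in\mathscr F$. The inputs $u\in\mathscr U$ with $f(u)=r$ are exactly the vectors*

$$u=W\big[\pm\sqrt{x_0},\dots,\pm\sqrt{x_{N-1}}\big]^T,\qquad Sx=r,\quad x_k\ge0,\tag{6}$$

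*with arbitrary signs. The minimizers of $J(f(u))$ over $\mathscr U$ are obtained by letting $r$ in (6) range over the minimizers of $J$ on the polytope (5).*

## 4 Conclusions

For inputs of fixed power and period $N\ge n$, the orthogonality of $W$ and the factorization of the autocorrelation map are instances of a single identity. The rank of $S$, the feasible polytope and the set of optimal inputs can then be read off. Thus the main theorem of Mu and Chen needs no spectral theory.

## Appendix A

### A.1 Proof of Theorems 1 and 2

Take $S$ and $W$ as in Theorem 2. All sums run from $0$ to $N-1$. For an integer $l$, let $\delta(l)=1$ if $N$ divides $l$, and $\delta(l)=0$ otherwise. We use

$$\sum_k\cos(lk\varpi)=N\delta(l).$$

This is clear if $N$ divides $l$. Otherwise, multiplication by $2\sin(l\varpi/2)\ne0$ turns the terms into $\sin((k+\frac12)l\varpi)-\sin((k-\frac12)l\varpi)$, which telescope to zero.

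*The identity.* Let $\varepsilon_k=1,0,-1$ in the three cases of (3), respectively. For $0\le s,t,k\le N-1$,

$$N\,W_{sk}W_{tk}=\cos((s-t)k\varpi)+\varepsilon_k\cos((s+t)k\varpi).\tag{A.1}$$

In the first and third cases, this is the product formula for two cosines or two sines. In the second, both sides equal $1$ if $k=0$, and $(-1)^{s-t}$ if $k=N/2$.

Multiply (A.1) by $\cos(jk\varpi)/N$ and sum over $k$. The terms containing a nonzero $\varepsilon_k$ cancel in pairs, because $k\mapsto N-k$ reverses $\varepsilon_k$ and preserves the cosines. Applying the product formula to the remaining terms gives

$$
\begin{aligned}
\sum_k\cos(jk\varpi)\,W_{sk}W_{tk}
&=\frac1{2N}\sum_k\big[\cos((s-t-j)k\varpi)+\cos((s-t+j)k\varpi)\big]\\
&=\frac{\delta(s-t-j)+\delta(s-t+j)}2.
\end{aligned}\tag{A.2}
$$

For $j=0$, this says $WW^T=I_N$, so $W$ is orthogonal. For $0\le j<n$, multiplying (A.2) by $u_su_t$ and summing over $s,t$ gives

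$$\sum_k\cos(jk\varpi)\,(W^Tu)_k^2=\frac12\sum_su_su_{s-j}+\frac12\sum_tu_{t-j}u_t=f_j(u).$$

Since $S_{jk}=\cos(jk\varpi)$, this is (2).

*The images.* The orthogonal matrix $W^T$ maps the sphere $\mathscr U$ onto itself. Squaring maps this sphere onto the stated simplex $\mathscr X$, a preimage of $x$ being $[\sqrt{x_0},\dots,\sqrt{x_{N-1}}]^T$. The simplex is the convex hull of $\mathscr E$ times the coordinate vectors, so $\mathscr F=S\mathscr X$ is the convex hull of $\mathscr E$ times the columns of $S$. Column $k$ is $\xi_k(1{:}n)$, and $\xi_k=\xi_{N-k}$. This gives (5).

*The rank.* Row $j$ of $S$ is $\xi_j^T$. A row with $j>m$ repeats the earlier row $N-j\le m$. The rows with $j\le m$ are, after transposition, nonzero multiples of distinct columns of the orthogonal matrix $W$, so they are linearly independent. There are $\min(m+1,n)$ of them, which gives (4). ∎

### A.2 Proof of Corollary 1

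Write $u=Wz$ and $x=h_2(z)$. By (2), $f(u)=r$ is equivalent to $Sx=r$, which gives (6). Every such $u$ lies in $\mathscr U$, since $u^Tu=f_0(u)=r_0=\mathscr E$. The statement about minimizers follows from $f(\mathscr U)=\mathscr F$. ∎

## References

Bini, D., & Favati, P. (1993). On a matrix algebra related to the discrete Hartley transform. *SIAM Journal on Matrix Analysis and Applications*, 14, 500–507.

Bracewell, R. N. (1983). Discrete Hartley transform. *Journal of the Optical Society of America*, 73, 1832–1835.

Brockwell, P. J., & Davis, R. A. (1991). *Time series: Theory and methods* (2nd ed.). New York: Springer.

Chen, T., Ohlsson, H., & Ljung, L. (2012). On the estimation of transfer functions, regularizations and Gaussian processes—Revisited. *Automatica*, 48, 1525–1535.

Fujimoto, Y., & Sugie, T. (2016). Informative input design for kernel-based system identification. In *Proceedings of the IEEE Conference on Decision and Control* (pp. 4636–4639).

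Hjalmarsson, H., & Ninness, B. (2006). Least-squares estimation of a class of frequency functions: A finite sample variance expression. *Automatica*, 42, 589–600.

Jansson, H. (2004). *Experiment design with applications in identification for control*. Ph.D. thesis, KTH Royal Institute of Technology, Stockholm.

Mu, B., & Chen, T. (2017). On input design for regularized LTI system identification: Power-constrained input. *arXiv preprint* arXiv:1708.05539.

Mu, B., Chen, T., Kong, H., Jiang, B., Wang, L., & Wu, J. (2022). On embeddings and inverse embeddings of input design for regularized system identification. *arXiv preprint* arXiv:2209.13152.

Pillonetto, G., & De Nicolao, G. (2010). A new kernel-based approach for linear system identification. *Automatica*, 46, 81–93.
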